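# CONVERGENCE THRESHOLDS OF GLOBAL RELAXED MODULUS-BASED BLOCK MULTISPLITTING METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH POSITIVE DEFINITE DIAGONAL BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang and Zuo [Journal of Applied Analysis and Computation, 2020, 10, 1267–1281] stated a convergence theorem for the global relaxed modulus-based synchronous block multisplitting multi-parameters AOR method in terms of the block Jacobi radius $\mu_1$. We show that it fails as stated. We replace it by theorems in which the block diagonal part $D$ is symmetric positive definite, $\Omega-D$ is positive semidefinite for the parameter matrix $\Omega$, and the splittings are compatible with the Euclidean or energy block norms used. For overlapping multisplittings we prove global linear convergence on an explicit parameter domain. For non-overlapping ones we replace $\mu_1$ by an energy radius $\mu_D\le\mu_1$, which can be arbitrarily smaller, and obtain exact worst-case results. With common AOR parameters $\alpha>0$, $\beta\ge0$ and global parameter $0<\omega\le1$, the non-overlapping method converges on all such problems with $\mu_D<1$ if and only if $2\alpha\omega\le1+\alpha$ and $\beta\le1+\alpha-\alpha\omega$. For $\omega=1$ and $\alpha\ge1$ we find its exact threshold on $\mu_D$ for every $\beta\ge0$. For block SOR this threshold is $2/((1+\alpha)\sqrt\alpha)$, in contrast to the value $1/\alpha$ of the point theory.

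**Keywords** Modulus-based method, linear complementarity problem, block multisplitting, block H-matrix, exact convergence threshold.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0. \tag{1.1}$$

It expresses the optimality conditions of quadratic programs and also models discretized contact and free boundary problems [5].

Bai [3] introduced the modulus-based matrix splitting methods for (1.1), and Bai and Zhang [4] gave their synchronous multisplitting versions. For $H_+$-matrices, the range of the accelerated overrelaxation (AOR) parameters was widened by Cvetković and Kostić [7] and by Zhang and Li [14]. See also [6, 8], and [12] for recent results on shifted splittings. Building on the block theory for linear systems [2], Li et al. [10] considered block H-matrices. Zhang, Zhang and Zuo [15] then added processor-dependent parameters $\alpha_k,\beta_k$ and a global parameter $\omega$, obtaining the GRMSBMMAOR method.

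In this paper we correct and improve the main theorem of [15]. Its hypotheses have to be changed, because they do not imply solvability and its ranges for $\alpha_k$ and $\omega$ admit periodic orbits (Example 4.3). We assume symmetric positive definite diagonal blocks, read $\Omega\ge D$ in the semidefinite order, and keep the usual norm compatibility of the splittings. In this setting we prove the following.

1. Theorem 4.4 gives linear convergence for block H-matrices in the Euclidean norm, with overlapping weights and processor-dependent parameters. For blocks of order one, its domain contains those of [4, 14].
2. Theorem 4.5 replaces $\mu_1$ by the smaller energy radius $\mu_D$. It covers non-overlapping multisplittings and, under a stronger bound, overlapping ones with common parameters. Corollary 4.6 allows nonsymmetric diagonal blocks in the non-overlapping case with $\omega\le1$.
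3. Theorem 4.7 and Corollary 4.8 show that the non-overlapping threshold is exact when $\omega\le1$ and $\beta\le1+\alpha-\alpha\omega$, and also when $\omega=1\le\alpha$.

The difficulty specific to blocks is that the modulus acts on coordinates in which $D$ is not diagonal. We therefore estimate errors summed over all iterations instead of a single step. The tools come from control theory: the S-lemma [11], multipliers for monotone nonlinearities [13], their use in the analysis of algorithms [9], and the M-matrix small-gain argument [1]. The versions we need are proved below.

Section 2 contains the notation and the estimates for one block. Section 3 recalls the method and derives its error equations. Section 4 proves the convergence and sharpness results.

## 2. Notations and Lemmas

Matrices and vectors are partitioned according to $n=n_1+\dots+n_p$. The *point case* is $n_i=1$ for all $i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $x_+=\max\{x,0\}$. SPD means symmetric positive definite, and $X\preceq Y$ means that $Y-X$ is symmetric positive semidefinite. For an SPD matrix $H$, let $\|x\|_H=(x^THx)^{1/2}$. We put $D=\mathrm{diag}(A_{11},\dots,A_{pp})$ and $B=D-A$.

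**Definition 2.1.** Let $[X]=(\|X_{ij}\|)\in R^{p\times p}$. If $D$ is nonsingular, put

$$\mu_1(A)=\rho\big(\mathrm{diag}(\|A_{ii}^{-1}\|)\,[B]\big).$$

We call $A$ a *block H-matrix* if $\mu_1(A)<1$. For a block diagonal SPD matrix $H$, put

$$[X]_H=[H^{-1/2}XH^{-1/2}],\qquad \mu_H(A)=\rho([H-A]_H).$$

When $D$ is SPD, $\mu_D(A)=\rho([B]_D)$ is the *energy radius* of $A$.

**Lemma 2.2.** *Let $P$ be block diagonal and nonsingular.*

(1) $[P^TXP]_{P^THP}=[X]_H$.

(2) *If $D$ is SPD, then $\mu_D(A)\le\mu_1(P^TAP)$.*

(3) *If $\mu_H(A)<1$, then LCP$(q,A)$ has a unique solution for every $q$.*

**Proof.** The $(i,j)$ entry of $[X]_H$ is the maximum of $a^TX_{ij}a'$ over $\|a\|_{H_{ii}}=\|a'\|_{H_{jj}}=1$. This gives (1).

For (2) we may therefore take $P=I$. With $W=\mathrm{diag}(\|A_{ii}^{-1}\|)$ we have $[B]_D\le W^{1/2}[B]W^{1/2}$, and the last matrix is similar to $W[B]$.

For (3), suppose that $z\ne0$ and that every componentwise product of $z$ and $Az$ is nonpositive. Put $\xi_i=\|z_i\|_{H_{ii}}$ and $J=[H-A]_H$. Summing over block $i$ gives $0\ge\xi_i^2-\xi_i(J\xi)_i$. Hence $\xi\le J\xi$, which contradicts $\rho(J)<1$. So $A$ reverses the sign of no nonzero vector. Such a matrix is a P-matrix, and its complementarity problems are uniquely solvable [5, Section 3.3]. ∎

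The following function will be the convergence threshold.

**Definition 2.3.** Let $b\ge0$. For $0<\nu\le1$, call $\eta\in[0,\nu/\max\{1,b\}]$ *admissible* if some $\theta\in[\eta\nu,\nu]$ satisfies

$$\begin{aligned}
\phi_0(\theta)&:=\theta^2-2\nu\theta+\eta^2b^2\le0,\\
\phi_1(\theta)&:=\theta^2-2\big(\nu^2-\eta^2b(b-1)\big)\theta+\eta^2\nu^2\le0.
\end{aligned}\tag{2.1}$$

Let $\tau(\nu,b)$ be the largest admissible number, which exists by compactness. For $\nu>1$, put $\tau(\nu,b)=1/\max\{1,2b/\nu-1\}$.

**Lemma 2.4.** (1) *For $\nu\le1$, a number $\eta\in[0,\nu/\max\{1,b\}]$ is admissible if and only if the smaller root of $\phi_0$ is at most the larger root of $\phi_1$.*

(2) *$0<\tau(\nu,b)\le\min\{1,\nu\}$, with equality on the right if $b\le\nu$.*

(3) *$\tau(\nu,1)=2\nu^{3/2}/(1+\nu)$ for $\nu\le1$.*

**Proof.** We have

$$\phi_0(\nu)\le0,\qquad \phi_1(\eta\nu)=-2\eta\nu(\nu-\eta b)(\nu-\eta+\eta b)\le0,$$

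so both polynomials have real roots. The condition in (1) is clearly necessary. If it holds, take for $\theta$ the maximum of $\eta\nu$ and the smaller root of $\phi_0$.

Part (2) is immediate for $\nu>1$. For $\nu\le1$, the choice $\theta=\eta\nu$ satisfies (2.1) for small $\eta>0$. It also does so for $\eta=\nu$ if $b\le\nu$.

For $b=1$, the condition in (1) reads $\nu-s\le\nu(\nu+s)$ with $s=\sqrt{\nu^2-\eta^2}$. Solving for $\eta$ gives (3). ∎

In the rest of this section, $D$ is a single SPD block with $D\preceq I$, and $C$ is a function on its spectrum with $C(d)>1$. For a vector $x_*$ and an arbitrary sequence $x^{(m)}$, define

$$\begin{gathered}
\varepsilon^{(m)}=x^{(m)}-x_*,\qquad u^{(m)}=(x^{(m)})_+-(x_*)_+,\\
v^{(m)}=\varepsilon^{(m)}-u^{(m)},\qquad y^{(m)}=\tfrac12\big(\varepsilon^{(m)}-\varepsilon^{(m+1)}\big).
\end{gathered}\tag{2.2}$$

Omitting the superscript, put

$$f=Du+v-C(D)y. \tag{2.3}$$

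Since $t_+$ and $t-t_+$ are nondecreasing, $u^Tv\ge0$. A subscript $j$ denotes a coordinate in an orthonormal eigenbasis of $D$, with eigenvalue $d_j$. In this basis a single product $u_jv_j$ may be negative.

For a sequence $w$ and an integer $N\ge0$, let

$$S_H(w)=\Big(\sum_{m=0}^N\|w^{(m)}\|_H^2\Big)^{1/2},\qquad S(w)=S_I(w).$$

All sums over $m$ run from $0$ to $N$. We write $X\lesssim Y$ if $X\le Y+c\|\varepsilon^{(0)}\|$ with $c$ independent of $N$, of $x_*$ and of the sequence. Only an additive term is hidden in this notation.

**Lemma 2.5.** *Let $\theta\ge0$. For each eigenvalue $d$, let $\kappa_d\ge0$ and let $Y_d$ be a nonnegative quadratic form on $R^3$. Suppose that each form*

$$Q_d(u,v,y)=\kappa_d\big(du+v-C(d)y\big)^2-Y_d(u,v,y)-2\theta uv$$

*is nonnegative on the two planes $y=0$ and $y=u+v$. Then*

$$\sum_m\Big(\sum_jY_{d_j}(u_j,v_j,y_j)+2\theta u^Tv\Big)\le\sum_m\sum_j\kappa_{d_j}f_j^2+c\|\varepsilon^{(0)}\|^2,$$

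*where $c$ depends only on the forms.*

**Proof.** The two planes form the zero set of $G=y(u+v-y)$. We first repeat the classical Finsler argument (see [11]). If $G(w)>0>G(w')$, then $G(w+tw')$ has roots $t_1<0<t_2$ with $t_1t_2=G(w)/G(w')$. Therefore

$$0\le t_2Q_d(w+t_1w')-t_1Q_d(w+t_2w')=(t_2-t_1)\big(Q_d(w)-t_1t_2Q_d(w')\big).$$

So $Q_d(w)/G(w)\ge Q_d(w')/G(w')$. Choose a number $-P_d$ separating these two families of quotients. Then $Q_d+P_dG\ge0$ on $R^3$. At the point $(C(d),0,d)$ we have $Q_d\le0<G$, and hence $P_d\ge0$.

By (2.2),

$$G(u_j,v_j,y_j)=\tfrac14\big((\varepsilon_j^{(m)})^2-(\varepsilon_j^{(m+1)})^2\big). \tag{2.4}$$

Summing $Q_{d_j}+P_{d_j}G\ge0$ over $j$ and $m$ proves the lemma with $c=\max_dP_d/4$. ∎

On the plane $y=u+v$ we have $du+v-C(d)y=-(c_1u+c_2v)$, where

$$c_2=C(d)-1,\qquad c_1=c_2+1-d\ge c_2.$$

**Lemma 2.6.** *Let $\nu>0$, $b\ge0$, and $C(d)\ge1+\nu d$ on the spectrum of $D$. Then*

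$$\max\{S_D(u),\,S_D(u-by)\}\lesssim S_{D^{-1}}(f)/\tau(\nu,b).$$

**Proof.** Since $\tau(\nu,b)\le\tau(\nu,0)$, it suffices to estimate $u-by$.

*Case 1: $\nu\le1$.* Let $\eta=\tau(\nu,b)$ and take $\theta$ from Definition 2.3. Then $\eta^2\max\{1,b\}\le\theta\le1$. We apply Lemma 2.5 with $\kappa_d=1/d$ and $Y_d=\eta^2d(u-by)^2$.

On $y=0$ the form is $(1-\eta^2)du^2+2(1-\theta)uv+v^2/d$. It is nonnegative because $(1-\theta)^2\le1-\eta^2$.

On $y=u+v$ the form is $a_{11}u^2+2(a_{12}-\theta)uv+a_{22}v^2$, where

$$a_{11}=\frac{c_1^2}{d}-\eta^2d(b-1)^2,\quad a_{12}=\frac{c_1c_2}{d}-\eta^2db(b-1),\quad a_{22}=\frac{c_2^2}{d}-\eta^2db^2. \tag{2.5}$$

We have $a_{11},a_{22}\ge0$, because $c_1\ge c_2\ge\nu d\ge\eta d\max\{1,b\}$. The determinant of the form is

$$2\theta\Big(\frac{c_2(c_2+1-d)}{d}-\eta^2db(b-1)\Big)-\theta^2-\eta^2\big(c_2+b(1-d)\big)^2. \tag{2.6}$$

Its derivative with respect to $c_2$ is

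$$2\theta(2c_2+1-d)/d-2\eta^2\big(c_2+b(1-d)\big)\ge0.$$

So it is enough to take $c_2=\nu d$. Then (2.6) is a concave polynomial in $d$, with values $-\phi_0(\theta)\ge0$ at $d=0$ and $-\phi_1(\theta)\ge0$ at $d=1$. It is therefore nonnegative on $[0,1]$. Lemma 2.5 and $u^Tv\ge0$ give the estimate.

*Case 2: $\nu>1$.* In one eigencoordinate, put

$$s=C(d)-1-\nu d\ge0,\qquad h=u-\nu y,\qquad w=v-y-sy.$$

Then $f=dh+w$, and $d\le1$ gives $f^2/d\ge dh^2+2hw+w^2$. Expanding,

$$2hw+w^2=2uv-2(1+s)G+2(\nu-1)(y^2-vy)+(v-y)^2+(2s\nu+s^2)y^2. \tag{2.7}$$

In the original coordinates, each component of $v$ is a nondecreasing 1-Lipschitz function of the same component of $\varepsilon$, vanishing at zero. Hence $v=\nabla\Psi(\varepsilon)$ for a function $\Psi$ with $0\le\Psi(\varepsilon)\le\|\varepsilon\|^2/2$ and

$$\Psi(\varepsilon-2y)\le\Psi(\varepsilon)-2v^Ty+2\|y\|^2.$$

It follows that $2\sum_m(\|y\|^2-v^Ty)\ge-\|\varepsilon^{(0)}\|^2/2$.

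Sum (2.7) over $j$ and $m$, using this inequality, (2.4) and $u^Tv\ge0$. We obtain $S_D(u-\nu y)\lesssim S_{D^{-1}}(f)$. Case 1 with $(\nu,b)=(1,0)$ gives $S_D(u)\lesssim S_{D^{-1}}(f)$. Finally,

$$u-by=(1-b/\nu)u+(b/\nu)(u-\nu y),$$

and $|1-b/\nu|+b/\nu=1/\tau(\nu,b)$. ∎

**Lemma 2.7.** *On the spectrum of $D$, let $\vartheta(d)\ge1$ and $C(d)\ge1+d/\vartheta(d)$. Put $R(d)=1+(\vartheta(d)-1)(1-d)$. If $\chi\ge1$ and $\max R\le(2\chi^2-1)\min R$, then*

$$\Big(\sum_m\big(u^TDu+v^TDv+2u^Tv\big)\Big)^{1/2}\lesssim\chi\,S_{D^{-1}}\big(\vartheta(D)f\big).$$

**Proof.** For $0<a\le a'$, the form $\Gamma^2(au+a'v)^2/d-d(u^2+v^2)-2\theta uv$ is nonnegative provided that

$$\frac{d^2}{a^2}\le\frac{\theta d}{aa'}\le2\Gamma^2-\frac{d^2}{a^2}. \tag{2.8}$$

Indeed, in the variables $au$ and $a'v$ its matrix is then diagonally dominant with nonnegative diagonal. The same holds with $u$ and $v$ interchanged.

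Take $\Gamma=\chi\vartheta(d)$ and $\theta=\max R\ge1$. On $y=0$ we have $(a,a')=(d,1)$, and (2.8) reads $1\le\theta\le2\Gamma^2-1$. This holds because $\theta\le(2\chi^2-1)R(d)\le(2\chi^2-1)\vartheta(d)^2$.

On $y=u+v$ we have $(a,a')=(c_2,c_1)$ and $d/c_2\le\vartheta(d)$. Thus $dc_1/c_2\le R(d)\le\theta$, which is the left inequality of (2.8). Also $c_1c_2/d\ge R(d)/\vartheta(d)^2$, so

$$\frac{\theta d}{c_1c_2}\le(2\chi^2-1)\vartheta(d)^2\le2\Gamma^2-\frac{d^2}{c_2^2}.$$

Now apply Lemma 2.5 with $\kappa_d=\Gamma^2/d$ and $Y_d=d(u^2+v^2)$. ∎

## 3. GRMSBMMAOR methods

A *block triangular multisplitting* consists of decompositions $B=L_k+U_k$ with $L_k$ strictly block triangular, together with weights

$$E_k=\mathrm{diag}(e_{1k}I,\dots,e_{pk}I),\qquad e_{ik}\ge0,\qquad\sum_{k=1}^le_{ik}=1.$$

It is *compatible with $H$* if $[L_k]_H+[U_k]_H=[B]_H$ for all $k$. This holds for every $H$ when each block of $L_k$ is either zero or the corresponding block of $B$.

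It is *non-overlapping* if each block $i$ has an owner $k(i)$ with $e_{i,k(i)}=1$, and $(L_{k(i)})_{ij}=0$ whenever $k(j)\ne k(i)$. A single splitting ($l=1$) is non-overlapping.

Throughout, $\Omega$ is a positive diagonal matrix, $\gamma,\omega,\alpha_k>0$ and $\beta_k\ge0$.

**Method 3.1** (GRMSBMMAOR [15]). Choose $x^{(0)}\in R^n$. For $m=0,1,\dots$ and $k=1,\dots,l$, solve

$$\begin{aligned}(\alpha_k\Omega+D-\beta_kL_k)x^{(m,k)}={}&\big((1-\alpha_k)D+(\alpha_k-\beta_k)L_k+\alpha_kU_k\big)x^{(m)}\\&+\alpha_k\big((\Omega-A)|x^{(m)}|-\gamma q\big).\end{aligned}\tag{3.1}$$

Then set

$$x^{(m+1)}=\omega\sum_{k=1}^lE_kx^{(m,k)}+(1-\omega)x^{(m)},\qquad z^{(m+1)}=\frac{|x^{(m+1)}|+x^{(m+1)}}{\gamma}.$$

If $(z_*,r_*)$ solves (1.1), put $x_*=\frac\gamma2(z_*-\Omega^{-1}r_*)$. We say that the method *converges linearly* if (1.1) has a unique solution for every $q$ and

$$\|x^{(m)}-x_*\|\le c\,\zeta^m\|x^{(0)}-x_*\|$$

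with $c$ and $\zeta<1$ independent of $q$ and $x^{(0)}$. Then $z^{(m)}\to z_*$ at the same rate.

**Remark 3.1.** Replace $x$ by $\Omega^{1/2}x$, $q$ by $\Omega^{-1/2}q$, and each $X\in\{A,L_k,U_k\}$ by $\Omega^{-1/2}X\Omega^{-1/2}$. This turns Method 3.1 into the same method with $\Omega=I$. By Lemma 2.2(1) it preserves $\mu_H$ and compatibility, with $H$ transformed in the same way. We take $\Omega=I$ in all proofs.

Define

$$C_k(d)=\frac{\alpha_k+d}{\alpha_k\omega},\qquad b_k=\frac{\beta_k}{\alpha_k\omega},\qquad
\nu_k=\begin{cases}\dfrac{1+\alpha_k-\alpha_k\omega}{\alpha_k\omega},&\omega\le1,\\[2mm]\dfrac1{\alpha_k\omega}-\dfrac{\omega-1}{\omega\delta},&\omega>1.\end{cases}\tag{3.2}$$

Here $\delta=\lambda_{\min}(\Omega^{-1}D)$, and the second line is used only when $D$ is SPD and $D\preceq\Omega$. We have $C_k(d)\ge1+\nu_kd$ on $(0,1]$ if $\omega\le1$, and on $[\delta,1]$ if $\omega>1$. For common parameters we drop the index $k$.

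**Lemma 3.2.** *Let $\Omega=I$, let (1.1) be solvable, and let the systems (3.1) be nonsingular. Define $\varepsilon,u,v,y$ by (2.2), and put $y^k=\frac\omega2(x^{(m)}-x^{(m,k)})$. Then $y=\sum_kE_ky^k$ and*

$$C_k(D)y^k=Du+v-f^k,\qquad\text{where}\quad f^k=U_ku+L_kh^k,\quad h^k=u-b_ky^k. \tag{3.3}$$

*If (1.1) is uniquely solvable and $S(\varepsilon)\lesssim0$ for all $q$ and $x^{(0)}$, then the method converges linearly.*

**Proof.** With $x=x^{(m)}$, equation (3.1) is equivalent to

$$\big(C_k(D)-b_kL_k\big)y^k=Ax_++(x-x_+)+\gamma q/2.$$

The right side vanishes at $x_*$, so it equals $Au+v$. This gives (3.3).

Suppose that $S(\varepsilon)\le c\|\varepsilon^{(0)}\|$ with $c>1$, and let $T_m=\sum_{m'\ge m}\|\varepsilon^{(m')}\|^2$. Restarting at $x^{(m)}$ gives $T_m\le c^2(T_m-T_{m+1})$. Hence

$$\|\varepsilon^{(m)}\|^2\le T_m\le c^2(1-c^{-2})^m\|\varepsilon^{(0)}\|^2.\qquad∎$$

## 4. Convergence analysis

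The point case was treated by Bai and Zhang in 2013, for common parameters with $\beta\le\alpha$, and by Zhang and Li in 2014.

**Theorem 4.1** ([4, 14]). *In the point case, let $A$ have positive diagonal and $\mu=\rho(D^{-1}|B|)<1$. Let $\Omega\ge D$, $|L_k|+|U_k|=|B|$ and $\omega=1$. Then Method 3.1 converges if*

$$0<\beta_k\le\alpha_k\le1,\qquad\text{or}\qquad0<\beta_k<1/\mu,\quad1<\alpha_k<1/\mu. \tag{4.1}$$

Also in 2014, Cvetković and Kostić [7] removed the restriction $\beta\le\alpha$ of [4]. In 2020, the following block version was asserted. We quote the case in which the matrix being split is $A$ itself.

**Statement 4.2** ([15, Theorem 4.4]). *Let $\mu=\mu_1(A)<1$ and $[L_k]+[U_k]=[B]$. Let $\Omega\ge D$ entrywise, with the same diagonal as $D$. Then Method 3.1 converges to the unique solution if (4.1) holds and $0<\omega<2/(1+\rho')$. Here*

$$\rho'=\max_k\{1-2\alpha_k+2\alpha_k\rho_\epsilon,\ 2\beta_k\rho_\epsilon-1,\ 2\alpha_k\rho_\epsilon-1\},$$

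*and $\rho_\epsilon>\mu$ is arbitrarily close to $\mu$.*

**Example 4.3.** Let $A_s=\begin{pmatrix}1&-s\\-s&1\end{pmatrix}$, $\Omega=I$, $l=1$ and $L_1=0$. Each of the following cases satisfies the hypotheses of Statement 4.2.

(1) Take $A_2$ as one block, with $\alpha=\beta=\omega=1$.

(2) Take $A_{1/4}$ as two blocks, with $\alpha=\beta=1$ and $\omega=8/5$.

(3) Take $A_{1/4}$ as one block, with $\alpha=\beta=5$ and $\omega=1$.

In (1), the problem with $q=-(1,1)^T$ has no solution, as adding the two rows shows. In (2) and (3), choose $q$ so that $x_*=(1,1)^T$, and let $\varepsilon^{(0)}=\frac12(1,-1)^T$. Then $C(D)\varepsilon^{(0)}=A\varepsilon^{(0)}=\frac54\varepsilon^{(0)}$. So $\varepsilon^{(m)}=(-1)^m\varepsilon^{(0)}$, and $z^{(m)}$ does not converge.

Cases (1) and (3) have $\mu_1=0$. A direct sum with $A_{1/10}$, taken as two blocks, gives counterexamples with $\mu_1=1/10$.

Our first theorem allows overlapping weights and different parameters on different processors.

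**Theorem 4.4.** *Let $D$ be SPD, $D\preceq\Omega$, and $\nu_k>0$ for all $k$. Let the multisplitting be compatible with $\Omega$. Let $\lambda_i$ and $\Lambda_i$ be the smallest and largest eigenvalues of the $i$th diagonal block of $\tilde A=\Omega^{-1/2}A\Omega^{-1/2}$. Put*

$$\vartheta_k=\max\Big\{1,\frac1{\nu_k}\Big\},\qquad\chi=\Big(1+\frac12\max_k(\vartheta_k-1)\max_i\Big(1-\frac{\lambda_i}{\Lambda_i}\Big)\Big)^{1/2},\qquad\Gamma_k=\chi\vartheta_k.$$

*Then Method 3.1 converges linearly provided that, for $k=1,\dots,l$,*

$$\mu_1(\tilde A)K_k<1,\qquad K_k:=\max\Big\{\Gamma_k,\ \max_i\frac{\beta_k(\Gamma_k+\lambda_i)}{\alpha_k+\lambda_i}\Big\}. \tag{4.2}$$

**Proof.** Take $\Omega=I$. Since $K_k\ge1$, Lemma 2.2 gives unique solvability. Let $J=\mathrm{diag}(\lambda_i^{-1})[B]$. Choose $\mu'>\rho(J)$ with $\mu'K_k<1$ for all $k$, and put $\xi=(\mu'I-J)^{-1}(1,\dots,1)^T$. Then $\xi>0$ and $J\xi\le\mu'\xi$. Define

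$$F_k=\max_i\frac{S(f_i^k)}{\lambda_i\xi_i},\qquad\Phi=\max_k\vartheta_kF_k.$$

In Steps 1 and 2 we fix a block $i$ and omit its index from $D,\lambda,\Lambda,e_k$ and the vectors.

*Step 1: the averaged iterate.* Put

$$C=\Big(\sum_k\frac{e_k}{C_k}\Big)^{-1},\qquad\pi_k=\frac{e_kC}{C_k},\qquad\vartheta=\Big(\sum_k\frac{\pi_k}{\vartheta_k}\Big)^{-1},\qquad w_k=\frac{\vartheta\pi_k}{\vartheta_k}.$$

These are functions of $d$, and $\sum_k\pi_k=\sum_kw_k=1$. By (3.3), equation (2.3) holds with $f=\sum_k\pi_k(D)f^k$. Moreover,

$$C-1=\sum_k\pi_k(C_k-1)\ge\frac d{\vartheta(d)},\qquad\vartheta=\sum_kw_k\vartheta_k,\qquad\vartheta(D)f=\sum_kw_k(D)\vartheta_kf^k.$$

The weight $w_k$ is proportional to $e_k/(\vartheta_kC_k)$. Each $C_k(d)$ increases with $d$, while $C_k(d)/d$ decreases. Consequently,

$$w_k(d)\le\max\{d/d',\,d'/d\}\,w_k(d'). \tag{4.3}$$

For eigenvalues $d,d'$ this gives $\vartheta(d')-1\ge(\lambda/\Lambda)(\vartheta(d)-1)$. With $R$ as in Lemma 2.7,

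$$R(d)-R(d')\le(\vartheta(d)-1)\Big(1-\lambda-\frac\lambda\Lambda(1-\Lambda)\Big)=(\vartheta(d)-1)\Big(1-\frac\lambda\Lambda\Big)\le2\chi^2-2.$$

Since $R\ge1$, Lemma 2.7 applies.

Convexity of the square and (4.3) give, in each eigencoordinate,

$$\frac{(\vartheta(d_j)f_j)^2}{d_j}\le\frac1\lambda\sum_kw_k(\lambda)\vartheta_k^2(f_j^k)^2.$$

Hence $S_{D^{-1}}(\vartheta(D)f)\le\sqrt\lambda\,\xi_i\Phi$, and

$$X_i:=\Big(\frac1\lambda\sum_m\big(u^TDu+v^TDv+2u^Tv\big)\Big)^{1/2}\lesssim\chi\xi_i\Phi. \tag{4.4}$$

Note that $S(u)\le X_i$ and $S(\varepsilon)\le X_i$ on this block.

*Step 2: the local iterates.* Fix $k$, and put $a(d)=\beta_k/(\alpha_k+d)$ and $g(d)=1-d\,a(d)$. By (3.3),

$$h^k=g(D)u-a(D)v+a(D)f^k.$$

Let $M=\max\{g(\lambda),a(\lambda)\}$. On $[\lambda,1]$ both functions are nonincreasing and $g\ge-a$, so $|g|\le M$ and $0\le a\le M$. Furthermore,

$$a(\lambda)-a(d)=a(\lambda)\frac{d-\lambda}{\alpha_k+d},\qquad g(\lambda)-g(d)=\alpha_ka(\lambda)\frac{d-\lambda}{\alpha_k+d}.$$

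Since $\lambda(1+\alpha_k)\le\alpha_k+d$, we get $|g(d)a(d)-g(\lambda)a(\lambda)|\le M^2(d/\lambda-1)$. Thus

$$\big(g(d_j)u_j-a(d_j)v_j\big)^2\le M^2\frac{d_j}\lambda(u_j^2+v_j^2)-2g(\lambda)a(\lambda)u_jv_j.$$

Sum over $j$ and $m$, using $u^Tv\ge0$ and $-g(\lambda)a(\lambda)\le M^2/\lambda$. This gives $S(g(D)u-a(D)v)\le MX_i$, and hence

$$S(h^k)\le MX_i+\lambda a(\lambda)\xi_iF_k. \tag{4.5}$$

We also have

$$M\Gamma_k+\lambda a(\lambda)=\max\big\{\Gamma_k-(\Gamma_k-1)\lambda a(\lambda),\ a(\lambda)(\Gamma_k+\lambda)\big\}\le K_k. \tag{4.6}$$

*Step 3: coupling the blocks.* Choose $k$ with $\Phi=\vartheta_kF_k$. This index may depend on $N$, but it has only $l$ possible values, so the constants below are uniform. By (4.4)–(4.6), every block $j$ satisfies

$$\max\{S(u_j),S(h_j^k)\}\lesssim K_k\xi_jF_k.$$

Compatibility and (3.3) now give

$$S(f_i^k)\le\sum_j\|B_{ij}\|\max\{S(u_j),S(h_j^k)\}\lesssim\lambda_i\xi_i\,\mu'K_kF_k.$$

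Thus $F_k\lesssim\mu'K_kF_k$, and so $\Phi\lesssim0$. By (4.4), $S(\varepsilon)\lesssim0$. Lemma 3.2 completes the proof. ∎

**Remark 4.1.** If $\Omega$ is scalar on each block, for example $\Omega=\mathrm{diag}(\|A_{ii}\|I)$, then $\mu_1(\tilde A)=\mu_1(A)$ and compatibility is the condition in Statement 4.2.

If $\omega\le1$ and $2\alpha_k\omega\le1+\alpha_k$ for all $k$, then (4.2) becomes

$$\mu_1(\tilde A)<1,\qquad\beta_k\,\mu_1(\tilde A)<\min_i\frac{\alpha_k+\lambda_i}{1+\lambda_i}.$$

This properly contains the first range in (4.1), and it places no upper bound on $\alpha_k$ when $\omega\le1/2$.

In the point case $\chi=1$. For $\omega=1$ we then have $K_k\le\max\{\alpha_k,\beta_k\}/\min\{1,\alpha_k\}$, so Theorem 4.1 is included. For $\Omega=D$ and $\alpha_k=\beta_k=1$ we obtain $\omega<2/(1+\mu_1)$, and Example 4.3(2) lies exactly on this boundary.

We next pass from $\mu_1$ to the energy radius.

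**Theorem 4.5.** *Let $D$ be SPD, $D\preceq\Omega$, and $\nu_k>0$ for all $k$. Let the multisplitting be compatible with $D$. Then Method 3.1 converges linearly in each of the following cases.*

(1) *The multisplitting is non-overlapping and*

$$\mu_D(A)<\min_k\tau(\nu_k,b_k). \tag{4.7}$$

(2) *The weights are arbitrary, $\alpha_k=\alpha$ and $\beta_k=\beta$ for all $k$, and, with $\Delta=\rho(\Omega^{-1}D)$,*

$$\mu_D(A)\Big(\frac1{\tau(\nu,b)}+\frac{2\beta\Delta}{\alpha+\Delta}\Big)<1. \tag{4.8}$$

**Proof.** Unique solvability follows from Lemma 2.2. Take $\Omega=I$ and put $J=[B]_D$. On block $i$, the symbols $S_D$ and $S_{D^{-1}}$ refer to $A_{ii}$.

*Case 1.* Write $f_i=f_i^{k(i)}$, $h_i=h_i^{k(i)}$ and $F_i=S_{D^{-1}}(f_i)$. Let $K=1/\min_k\tau(\nu_k,b_k)$. Since $y_i=y_i^{k(i)}$, Lemma 2.6 gives

$$\max\{S_D(u_i),S_D(h_i)\}\lesssim KF_i.$$

Because there is no overlap,

$$f_i=\sum_j\big((U_{k(i)})_{ij}u_j+(L_{k(i)})_{ij}h_j\big).$$

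Compatibility therefore yields $F\lesssim KJF$ componentwise. Since $\rho(KJ)<1$, the matrix $(I-KJ)^{-1}$ is nonnegative, and $F\lesssim0$.

Now apply Lemma 2.7 on each block, with the constant $\vartheta=\max\{1,1/\nu_{k(i)}\}$ and $2\chi^2-1=\vartheta$. It gives $S(\varepsilon)\lesssim0$, and Lemma 3.2 applies.

*Case 2.* Put $f_i=\sum_ke_{ik}f_i^k$ and $F_i=\max_kS_{D^{-1}}(f_i^k)$. Then (2.3) holds on block $i$, with $S_{D^{-1}}(f_i)\le F_i$. Moreover,

$$h_i^k=(u_i-by_i)+\beta(\alpha I+A_{ii})^{-1}(f_i^k-f_i).$$

The last term has $S_D$-norm at most $2\beta\Delta F_i/(\alpha+\Delta)$. By Lemma 2.6, $\max\{S_D(u_i),S_D(h_i^k)\}\lesssim KF_i$ for all $k$, where $K$ is the bracket in (4.8). Hence $F\lesssim KJF$, and we conclude as in Case 1. ∎

**Remark 4.2.** Let $A=(I-W)\otimes T$, where $W$ has zero diagonal and $T$ is SPD. Then

$$\mu_D(A)=\rho(|W|),\qquad\mu_1(A)=\rho(|W|)\,\|T\|\|T^{-1}\|.$$

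So Theorem 4.5 covers matrices with arbitrarily large $\mu_1(A)$. They need not be symmetric, and they are not point H-matrices unless $T$ is one. For $\omega\le1$ the number $\tau(\nu,b)$ does not depend on $\Omega$. Hence $\mu_D(A)<\tau(\nu,b)$ implies (4.8) for all sufficiently large $\Omega$.

We have $\mu_D(A)=\mu_1(PAQ)$ with $P=Q=D^{-1/2}$. Block scalings $PAQ$ also occur in [15], but the splitting there is applied to the scaled matrix, and nondiagonal $P,Q$ do not in general preserve (1.1). In Theorem 4.5 the iteration runs on $A$ itself.

**Corollary 4.6.** *Let $A$ be any real matrix, and let $H\preceq\Omega$ be block diagonal and SPD. Let $0<\omega\le1$, and let the multisplitting be non-overlapping and compatible with $H$. If $\mu_H(A)<\min_k\tau(\nu_k,b_k)$, then Method 3.1 converges linearly.*

**Proof.** Lemma 2.2 gives unique solvability. The diagonal entries of $[H-A]_H$ are less than one. So each $A_{ii}$ has positive definite symmetric part, and the systems (3.1) are nonsingular.

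For $k=k(i)$, rewrite block $i$ of (3.3) as

$$C_k(H_{ii})y_i=H_{ii}u_i+v_i-\hat f_i,\qquad\hat f_i=f_i^k+(H_{ii}-A_{ii})\Big(u_i-\frac{y_i}{\alpha_k\omega}\Big).$$

Since $1/(\alpha_k\omega)\le\nu_k$, Lemma 2.4(2) gives $\tau(\nu_k,1/(\alpha_k\omega))\ge\tau(\nu_k,b_k)$. Lemma 2.6 therefore bounds $u_i-y_i/(\alpha_k\omega)$ with the same constant as $u_i$ and $h_i$. Case 1 above now applies with $H$, $\hat f_i$ and $J=[H-A]_H$. ∎

The next theorem gives the matching counterexamples.

**Theorem 4.7.** *Let $l=1$, $\alpha>0$, $\beta\ge0$ and $0<\omega\le1$. In each case below there exist a problem (1.1), a compatible splitting and an initial vector for which $z^{(m)}$ alternates between two distinct vectors. The diagonal blocks are SPD of order at most two, and $D\preceq\Omega=I$.*

(1) *For any $\mu>\nu/\max\{1,b\}$, the problem can be chosen with $\mu_D(A)<\mu$.*

(2) *If $\omega=1\le\alpha$, the same holds for any $\mu>\tau(\nu,b)$.*

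(3) *If $\omega=1\le\alpha=\beta$, then for any $\mu>4/(\alpha\sqrt{\alpha+2})$ it can be chosen with $\mu_1(A)<\mu$.*

**Proof.** Suppose that vectors $u\ne0$ and $v$ have disjoint supports, and that (3.3) holds with $y=u+v$. Let $x_*$ equal $1$ on the support of $u$ and $-1$ elsewhere, and define $q$ by

$$A(x_*)_++x_*-(x_*)_++\gamma q/2=0.$$

For small $t>0$, the vectors $x_*\pm t(u+v)$ have the same signs as $x_*$. By Lemma 3.2 the iteration interchanges them, and their positive parts differ. It remains to construct $A$, $u$ and $v$.

Call $(D_0,u_0,v_0)$ a *cell* if $D_0\preceq I$ is SPD and $u_0^Tv_0=0$. After an orthogonal change of basis, $u_0$ and $v_0$ have disjoint supports. Put

$$f_0=D_0u_0+v_0-C(D_0)(u_0+v_0),\qquad h_0=u_0-b(u_0+v_0),$$

and assume that $h_0\ne0$. Let blocks $1,\dots,p-1$ be copies of this cell. Let block $p$ be the scalar cell $(1,1,0)$, for which $f_p=-\nu$. Define

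$$L_{i+1,i}=\frac{f_{i+1}h_0^TD_0}{h_0^TD_0h_0}\quad(1\le i<p),\qquad U_{1p}=f_0,$$

with all other blocks zero, and put $A=D-L-U$. Then $f=Uu+Lh$, so (3.3) holds with $y=u+v$.

The matrix $[B]_D$ is a weighted cycle, and therefore

$$\mu_D(A)^p=\nu g^{p-1},\qquad g=\|f_0\|_{D_0^{-1}}\big/\|h_0\|_{D_0}. \tag{4.9}$$

If we use $L_{i+1,i}=f_{i+1}h_0^T/\|h_0\|^2$ instead, the same formula holds for $\mu_1(A)$ with $g=\|D_0^{-1}\|\|f_0\|/\|h_0\|$. Since $p$ can be arbitrarily large, it suffices to find a cell with $g<\mu$.

*Case 1.* If $b>1$, the scalar cell $(1,0,1)$ has $g=\nu/b$. If $b\le1$, no chain is needed. Take $A=A_\nu$ from Example 4.3 as two blocks, with $L=0$, $u=(1,-1)^T$ and $v=0$. Then $\mu_D(A)=\nu$ and $Au=(1+\nu)u=C(1)u$, as required.

*Case 2.* Here $\nu=1/\alpha\le1$ and $C(d)=1+\nu d$. By Case 1 we may assume that $\mu\le\nu/\max\{1,b\}$. Choose $\eta\in(\tau(\nu,b),\mu)$.

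Let $Z_d(u,v)=a_{11}u^2+2a_{12}uv+a_{22}v^2$, with the coefficients (2.5). This is the value of $f^2/d-\eta^2d(u-by)^2$ on the plane $y=u+v$. We have $a_{11},a_{22}>0$, and the roots of (2.6) in $\theta$ are $\theta^\pm(d)=a_{12}\pm\sqrt{a_{11}a_{22}}$. Thus

$$Z_d(u,v)-2\theta^\pm(d)uv=\big(\sqrt{a_{11}}\,u\mp\sqrt{a_{22}}\,v\big)^2. \tag{4.10}$$

As $d\to0$, $\theta^-(d)$ tends to the smaller root of $\phi_0$, while $\theta^+(1)$ is the larger root of $\phi_1$. Since $\eta$ is not admissible, Lemma 2.4(1) gives some $d\in(0,1)$ with $\theta^-(d)>\theta^+(1)$.

By (4.10), there are real pairs $(u',v')$ and $(u'',v'')$ with

$$u'v'=-1,\quad Z_d(u',v')=-2\theta^-(d),\qquad u''v''=1,\quad Z_1(u'',v'')=2\theta^+(1).$$

Then $D_0=\mathrm{diag}(d,1)$, $u_0=(u',u'')^T$ and $v_0=(v',v'')^T$ form a cell. It satisfies

$$\|f_0\|_{D_0^{-1}}^2-\eta^2\|h_0\|_{D_0}^2=2\theta^+(1)-2\theta^-(d)<0.$$

Hence $h_0\ne0$ and $g<\eta<\mu$.

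*Case 3.* Let $s=(1+\alpha)^{-1/2}$, and take

$$D_0=\mathrm{diag}(\tfrac12,1),\qquad u_0=(-s^2,s)^T,\qquad v_0=(1,s)^T.$$

Then $h_0=-v_0$ and $f_0=-(0,2s/\alpha)^T$. The Euclidean version of (4.9) has

$$g=\frac{4s}{\alpha\sqrt{1+s^2}}=\frac4{\alpha\sqrt{\alpha+2}}.\qquad∎$$

**Corollary 4.8.** *Fix common parameters $\alpha>0$, $\beta\ge0$ and $0<\omega\le1$. Consider all problems with $D$ SPD and $D\preceq\Omega$, and all non-overlapping multisplittings compatible with $D$.*

(1) *Method 3.1 converges to a solution from every initial vector on all such problems with $\mu_D(A)<1$ if and only if*

$$2\alpha\omega\le1+\alpha\qquad\text{and}\qquad\beta\le1+\alpha-\alpha\omega.$$

(2) *Suppose that $\beta\le1+\alpha-\alpha\omega$, or that $\omega=1\le\alpha$. Then it does so on all such problems with $\mu_D(A)<\mu$ if and only if $\mu\le\tau(\nu,b)$. In particular, the exact threshold is*

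$$\min\Big\{1,\frac{1+\alpha-\alpha\omega}{\alpha\omega}\Big\}\quad\text{if }\beta\le1+\alpha-\alpha\omega,\qquad\frac2{(1+\alpha)\sqrt\alpha}\quad\text{if }\omega=1\le\alpha=\beta.$$

**Proof.** The inequalities in (1) say that $\nu\ge\max\{1,b\}$, and $\beta\le1+\alpha-\alpha\omega$ says that $b\le\nu$. Sufficiency and the two formulas follow from Theorem 4.5(1) and Lemma 2.4.

Necessity follows from Theorem 4.7, except in (2) when $\nu>1$. There $\tau=1$, and the matrix $A_1$ of Example 4.3, taken as two blocks, has $\mu_D=1$ and gives no solution for $q=-(1,1)^T$. ∎

**Remark 4.3.** The SOR range $\alpha=\beta<1/\mu_1$ of Statement 4.2 remains false for SPD blocks with $D\preceq\Omega$. Indeed, Theorem 4.7(3) contradicts it for every $\alpha>14$. For $\omega=1\le\alpha=\beta$, Theorems 4.4 and 4.7 place the worst-case threshold on $\mu_1(\tilde A)$ between

$$\frac{\sqrt2}{\alpha\sqrt{\alpha+1}}\qquad\text{and}\qquad\frac4{\alpha\sqrt{\alpha+2}}.$$

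So the factor $\chi$ in Theorem 4.4 cannot be omitted, and its order of growth is optimal.

We do not claim that the constants in (4.2) and (4.8) are best possible, or that $\tau$ is exact outside the ranges of Corollary 4.8. Table 1 collects the results.

**Table 1.** Convergence conditions for compatible multisplittings. The last three rows assume that $D$ is SPD, $D\preceq\Omega$ and $\nu_k>0$.

| Setting | Condition | Description | Ref |
|---|---|---|---|
| Point case, $\omega=1$ | (4.1) | Sufficient | [4, 14] |
| Block H-matrix | (4.1), $\omega<2/(1+\rho')$ | Fails by Example 4.3 | [15] |
| Any weights, parameters $\alpha_k,\beta_k$ | (4.2) | Sufficient; optimal order for SOR | Theorem 4.4 |
| Any weights, common parameters | (4.8) | Sufficient; uses $\mu_D$ | Theorem 4.5(2) |
| Non-overlapping, parameters $\alpha_k,\beta_k$ | (4.7) | Exact in the ranges of Corollary 4.8 | Theorem 4.5(1) |
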